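# Blind Signed Graph Learning: Rigidity and Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Signed graphs describe systems with both cooperative and antagonistic interactions. They are often learned from signals modeled as outputs of a low-pass filter of the net Laplacian. The filter is rarely known, and this makes the problem ambiguous, because every function of a net Laplacian is, after a shift, another net Laplacian. In this paper, we show that a small amount of randomness in the edges removes the ambiguity on every connected topology of bounded degree. Suppose that the signs are arbitrary and then flipped independently with a small probability, or that the weights are independent with bounded densities. Then $O(\log n)$ signals from an unknown analytic, strictly low-pass filter determine all edges and signs of an $n$-node graph with high probability, in $O(n^2\log n)$ time. No girth, incoherence or eigengap condition is needed, and the filter need not belong to a parametric family. The proof rests on a rigidity theorem: an analytic function that maps such a random net Laplacian to another sparse graph must be a polynomial. Finally, we show that the logarithmic sample size is optimal, and that recovery can be impossible without the randomness or with filters that are only infinitely differentiable.

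## I. Introduction

Graphs such as gene regulatory networks cannot be observed directly and must be inferred from data on their nodes. In graph signal processing (GSP), a standard premise is that the data are smooth, meaning that they come from a low-pass graph filter [1], [2]. This premise is attractive because it does not specify the filter.

Many networks contain inhibitory as well as activating interactions, and smoothness-based learning has been extended to signed graphs [3], [4]. Karaaslanli, Banerjee, Maiti and Aviyente [4] define low-pass signals through the net Laplacian and learn the graph by minimizing total variation. As they point out, their error bound has a term that persists as the number of signals grows. This leaves open whether low-pass signals determine the signed graph at all.

Existing guarantees for unknown filters do not settle this question. Spectral template methods use the eigenvectors of the covariance, and their recovery theorems assume rank and certificate conditions that depend on the unknown graph [5], [6]. LogSpecT converges to the solution set of a population problem, which is not shown to be the true graph [7]. The closest identifiability results are those of De Castro, Espinasse and Rochet [8]. They treat generic real weights on suitable supports, rely on entries known in advance to vanish, and require a covariance estimate that is consistent in norm. A net Laplacian has no such known zeros, and weights $\pm1$ are not generic. Other results assume a parametric filter [9] or a known matrix function linking the covariance to the graph [10], [11]. In [11], such a function yields logarithmic sample complexity for bosonic Gaussian states.

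In this paper, we prove identifiability and exact recovery from $O(\log n)$ signals with a nonparametric unknown filter. An adversary chooses any connected topology of bounded degree and any signs, and the edges are then slightly perturbed, as in smoothed analysis [12]. The adversary may choose the filter after seeing the perturbation. Sign flips are used in [4] to make simulated graphs imbalanced. Our results show that they also make the graph identifiable.

The main new ingredient is a rigidity theorem, which shows that the true net Laplacian generates every other sparse explanation of the data as a polynomial. Its proof and application use several classical tools: double operator integrals [13], the connection between low-rank Loewner matrices and rational functions [14], and local limits of graphs [15].

## II. Background

### A. Notations

Vectors and matrices are written in bold. The coordinate vectors are $\mathbf e_u$ and the all-one vector is $\mathbf 1$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Functions of symmetric matrices and self-adjoint operators act on the spectrum. The divided difference of $f$ is $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

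### B. Graphs

Graphs are simple and undirected. Each edge $e=uv$ has a signed weight $w_e$ and an incidence vector $\mathbf b_e=\mathbf e_u-\mathbf e_v$. The net Laplacian is

$$\mathbf L=\mathbf L_w=\sum_e w_e\mathbf b_e\mathbf b_e^\top .$$

If degrees are at most $d$ and $|w_e|\le1$, its spectrum lies in $[-2d,2d]$. On an infinite graph of bounded degree, the same formula defines a bounded self-adjoint operator on $\ell^2$. A matrix has *range at most $r$* if its $(u,v)$ entry vanishes whenever $\operatorname{dist}(u,v)>r$. A polynomial of degree $r$ in $\mathbf L$ has range at most $r$. A *geodesic* is a shortest path.

The weights of the unknown graph lie in a known compact set $\mathcal W\subset[-1,1]\setminus\{0\}$, and $\theta=\min_{x\in\mathcal W}|x|$. Unweighted signed graphs correspond to $\mathcal W=\{\pm1\}$.

### C. Graph Signal Processing

Passing white noise through a filter $h(\mathbf L)$ and adding independent white noise of variance $\sigma^2$ gives the covariance $\boldsymbol\Sigma=g(\mathbf L)$, where $g=h^2+\sigma^2$. We call the filter *strictly low-pass* if $g'<0$ on an interval containing the spectrum. Given signals $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$, the sample covariance is $\widehat{\boldsymbol\Sigma}=m^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$.

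## III. Blind Signed Graph Learning

In this section, we describe the class of filters, show how to estimate functions of $\boldsymbol\Sigma$ from few signals, and give the learning algorithm.

### A. Links for Low-Pass Filters

It is convenient to work with the inverse of $g$.

**Definition 1.** For $K\ge1$, the class $\Psi_K$ of *links* consists of the continuous functions $\psi:\mathbb R\to\mathbb R$ for which there is a closed interval $J_\psi\subset[0,K]$, of length at least $1/K$, such that:

1. on $J_\psi$, the function $\psi$ agrees with a function that is holomorphic and bounded by $K$ on $\{z\in\mathbb C:\operatorname{dist}(z,J_\psi)<1/K\}$;
2. $\psi'\le-1/K$ on $J_\psi$, and $\psi$ is constant on each side of $J_\psi$.

We say that $\mathbf L$ *explains* $\boldsymbol\Sigma$ through $\psi$ if the spectrum of $\boldsymbol\Sigma$ lies in $J_\psi$ and $\psi(\boldsymbol\Sigma)=\mathbf L$.

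Every analytic, strictly low-pass filter has a link in $\Psi_K$ for all large $K$. By Cauchy's estimate, links are $K^2$-Lipschitz. Write $\omega_\psi(y)=\operatorname{dist}(y,J_\psi)$. By Montel's theorem, $\Psi_K$ is compact in the metric $\|\phi-\psi\|_\infty+\|\omega_\phi-\omega_\psi\|_\infty$.

*Remark 1.* Net Laplacians are exactly the symmetric matrices with zero row sums. Hence $f(\mathbf L)-f(0)\mathbf I$ is a net Laplacian for every increasing $f$, and the same signals are low-pass on it. Smoothness alone therefore cannot identify a signed graph.

### B. Estimating Functions of the Covariance

When $m\ll n$, applying a function to $\widehat{\boldsymbol\Sigma}$ does not give a consistent estimate. We instead combine the locality of matrix functions [16] with truncated multiplication, as in [17]. Let $T_s$ keep the $s$ entries of a vector that are largest in absolute value. For each node $i$, set

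$$\mathbf y_{i,0}=\mathbf e_i,\qquad \mathbf y_{i,j+1}=T_s(\widehat{\boldsymbol\Sigma}\mathbf y_{i,j}).$$

Given a continuous function $u$ and a tolerance $\tau$, fix a polynomial $\sum_{j\le\ell}c_jy^j$ within $\tau/2$ of $u$ on $[0,K]$. Let $\mathbf Y[u]$ be the matrix whose $i$th column is $\sum_jc_j\mathbf y_{i,j}$. Lemma 3 in Appendix C gives a value of $s$, independent of $n$, for which $\mathbf Y[u]$ estimates $u(\boldsymbol\Sigma)$ entrywise within $\tau$.

### C. Screening and Selection

Call a matrix *graph-like* if its off-diagonal entries lie in $\{0\}\cup(-\mathcal W)$ and each diagonal entry is a sum of at most $K^2/\theta^2$ elements of $\mathcal W$. Call it *$\tau$-graph-like* if each entry is within $\tau$ of such a value. A net Laplacian with weights in $\mathcal W$ and norm at most $K$ is graph-like, since each of its rows has Euclidean norm at most $K$.

The algorithm first keeps the links that produce a nearly graph-like matrix. Several may survive, since a polynomial in $\mathbf L$ can also be graph-like. It then selects the survivor of which all the others are most nearly polynomials.

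By Jackson's theorem, fix $r=O(dK^3/\theta)$ such that every $K^3$-Lipschitz function on $[-2d,2d]$ is within $\theta/2$ of a polynomial of degree at most $r$. Define

$$\Delta(\phi,\chi)=\min_{\deg P\le r}\ \max_{y\in J_\phi\cap J_\chi}|\phi(y)-P(\chi(y))|,$$

with $\Delta=\infty$ if the intervals are disjoint.

---

**Algorithm 1: Blind Signed Graph Learning**

**Input:** the signals, $d$, $K$, $\mathcal W$, and a tolerance $\tau$.
**Output:** signed weights $\widehat w_{ij}$.

1. Fix a finite $\tau$-net $\mathcal N\subset\Psi_K$.
2. Let $\mathcal S$ consist of those $\phi\in\mathcal N$ for which
   - $\mathbf Y[\phi]$ is $2\tau$-graph-like,
   - all diagonal entries of $\mathbf Y[\omega_\phi]$ are at most $2\tau$, and
   - $\omega_\phi(\mathbf 1^\top\widehat{\boldsymbol\Sigma}\mathbf 1/n)\le2\tau$.
3. Choose $\chi\in\mathcal S$ minimizing $\max_{\phi\in\mathcal S}\Delta(\phi,\chi)$. Report failure if $\mathcal S$ is empty.
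4. For $i<j$, set $\widehat w_{ij}=-Y[\chi]_{ij}$ if $|Y[\chi]_{ij}|>\theta/2$, and $\widehat w_{ij}=0$ otherwise.

---

The last two tests in Step 2 check that $J_\phi$ covers the relevant part of the spectrum. The net and the values of $\Delta$ do not depend on the data. Forming $\widehat{\boldsymbol\Sigma}$ takes $O(mn^2)$ operations, and for fixed parameters the remaining steps take $O(n^2)$.

## IV. Theoretical Analysis

### A. Rigidity of the Net Laplacian

We begin with a deterministic statement about infinite graphs, proved in Appendix A.

**Theorem 1.** *Let $H$ be an infinite connected graph of bounded degree. Assign a set $W_e\subset[-1,1]$ to each edge, and let $W=\prod_eW_e$. Let $\Lambda$ be a compact interval containing $0$ and the spectrum of every $\mathbf L_w$, $w\in W$. Let $f$ be real analytic on an open interval containing $\Lambda$, and suppose that $f(\mathbf L_w)$ has range at most $r$ for all $w\in W$. Assume one of the following:*

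*(a) each $W_e$ has two elements, and the entries of all the operators $f(\mathbf L_w)$ lie in one finite set;*

*(b) each $W_e$ is infinite, and $\inf_e\operatorname{diam}W_e>0$.*

*Then $f$ is a polynomial of degree at most $r$.*

*Suppose further, in case (a), that every $W_e=\{\pm1\}$, that $f$ is strictly increasing on $\Lambda$, and that the off-diagonal entries of every $f(\mathbf L_w)$ lie in $\{0,\pm1\}$. Then $f(x)=x+b$ for a constant $b$.*

In case (a) the weights cannot be varied continuously. The proof changes a single weight to show that $f$ is rational, and then changes the weights along a path to exclude poles.

### B. Identifiability and Exact Recovery

For finite graphs, we make the following assumptions, with $0<\zeta\le1/2$.

- **(A1)** The topology is any connected graph with $n$ nodes and degrees at most $d$.
- **(A2)** The weights are independent and take values in $\mathcal W$. Their laws are unknown and may differ between edges. Either
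  - **(a)** $\mathcal W$ is finite and no weight takes a single value with probability above $1-\zeta$, or
  - **(b)** $\mathcal W=\{x:\theta\le|x|\le1\}$ and each weight has a density bounded by $1/\zeta$.
- **(A3)** Given the weights, the signals are i.i.d. centered vectors with sub-Gaussian norm at most $K$. The net Laplacian explains their covariance through an unknown link in $\Psi_K$, which may depend on the weights.

Case (a) includes arbitrary signs flipped independently with probability $\zeta$. Case (b) includes small continuous perturbations of arbitrary weights, for signed and unsigned graphs alike.

**Theorem 2.** *Assume (A1) and (A2a) with $\mathcal W=\{\pm1\}$. There is $C=C(d,K)$ such that the following holds with probability at least $1-C\exp(-\zeta^Cn/C)$. If $\mathbf L'$ is the net Laplacian of any graph on the same nodes with weights $\pm1$, and $\mathbf L$ and $\mathbf L'$ explain a common covariance through links in $\Psi_K$, then $\mathbf L'=\mathbf L$.*

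The competing graph need not be random or connected, and it need not satisfy the degree bound $d$. Our main result shows that the graph can also be found from few signals.

**Theorem 3.** *Assume (A1)–(A3), and let $\varepsilon>0$. There are $\tau_0,C>0$ such that, for every $0<\tau\le\tau_0$ and*

$$m\ge C_1(\tau,d,K)\log n,$$

*Algorithm 1 recovers the edge set and all signs exactly, and*

$$\max_e|\widehat w_e-aw_e|\le\varepsilon\quad\text{for some }a\in[K^{-3},K^3],$$

*with probability at least $1-1/n-C\exp(-\zeta^Cn/C)$. The constants $\tau_0$ and $C$ depend only on $d,K,\mathcal W,\varepsilon$ and, in case (b), on $\zeta$.*

The proofs are in Appendices B and C. The scale $a$ is unavoidable in general, since the filter can absorb it. For weights $\pm1$, the edges and signs determine $\mathbf L$ exactly.

In case (a), the sample size does not depend on $\zeta$. The flip probability may therefore vanish as fast as $n^{-1/(2C)}$. Connectivity is used only in Lemma 1. For a disconnected graph, both theorems hold with $n$ in the exponential replaced by the size of the largest component.

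The constants $\tau_0$ and $C$ come from a compactness argument and are not explicit. The theorems describe large graphs with $d$ and $K$ fixed, and they make no claim about performance at moderate sizes.

### C. Necessity of the Assumptions

The following result is proved in Appendix D.

**Theorem 4.** *The following hold for Gaussian signals and weights $\pm1$.*

*(i) Randomness is needed. For a fixed $K$ and arbitrarily large $n$, there are two different connected graphs, with degrees at most $9$, that explain the same covariance through links in $\Psi_K$.*

*(ii) Analyticity cannot be replaced by infinite differentiability. There are two fixed $C^\infty$ links with negative derivative and, for every $n\ge15$, two connected topologies with degrees at most $13$, with the following property. Under uniform random signs, every estimator fails with probability at least $2^{-27}$ in one of the two models, for every $m$.*

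*(iii) Order $\log n$ signals are needed. For $d=3$, uniform random signs and the known covariance model $\boldsymbol\Sigma=7\mathbf I-\mathbf L$, every estimator fails on some connected topology with probability at least $1-(C_2m+\log2)/\log(n-2)$, where $C_2$ is absolute.*

## V. Results for Standard Signal Models

In this section, we apply the theory to the signal models of [4].

### A. Gaussian, Heat and Tikhonov Filters

In [4], the spectrum is rescaled to $t\in[0,1]$ and $h(t)$ is $(t+\eta)^{-1}$, $e^{-\eta t}$ or $(1+\eta t)^{-1}$. With white Gaussian noise, the link is

$$\psi(y)=\lambda_{\min}+(\lambda_{\max}-\lambda_{\min})\,h^{-1}\big(\sqrt{y-\sigma^2}\big),\qquad J_\psi=[h(1)^2+\sigma^2,\ h(0)^2+\sigma^2].$$

This expression is holomorphic for $\operatorname{Re}y>\sigma^2$, and $2\theta\le\lambda_{\max}-\lambda_{\min}\le4d$. If $\eta$ lies in a compact subset of $(0,\infty)$ and $\sigma$ is bounded, all these links belong to one class $\Psi_K$. Theorem 3 thus applies without knowledge of the filter type, its parameter, the rescaling or the noise level.

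### B. Comparison with Distance-Based Screening

The fast method of [4] searches for edges only among the $k$ nearest and $k$ farthest neighbors of each node. This can fail in the present setting even with unlimited data. Take a connected $3$-regular graph with uniform random signs and $\boldsymbol\Sigma=7\mathbf I-\mathbf L$. Then

$$\mathbb E(x_i-x_j)^2=14-L_{ii}-L_{jj}-2w_{ij}.$$

With high probability, there are linearly many negative edges whose endpoints both have net degree $1$. For such an edge this quantity equals $14$. There are also linearly many nodes of net degree $3$ and of net degree $-3$, which give the values $10$ and $16$ when not adjacent to the endpoint. Hence screening with $k=o(n)$ discards a constant fraction of the edges, while Algorithm 1 recovers all of them.

## VI. Conclusions

We showed that low-pass signals determine a slightly perturbed signed graph on any connected topology of bounded degree, even when the analytic filter is unknown. Logarithmically many signals are necessary and sufficient. The underlying reason is that every other sparse explanation of the data is, in the large-graph limit, a polynomial in the true net Laplacian. Explicit constants, growing degrees and a practical replacement for the search over links remain open.

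## Appendix A: Proof of Theorem 1

By König's lemma, $H$ contains a ray $v_0,v_1,\dots$ with $\operatorname{dist}(v_i,v_j)=|i-j|$.

### Case (a)

*Step 1: spectral measures with infinite support.* Let $S_k$ be the sum, over all geodesics from $v_1$ to $v_{k+1}$, of the product of their edge weights, with $S_0=1$. Then

$$(\mathbf L_w^k)_{v_{k+1}v_1}=(-1)^kS_k. \tag{1}$$

The sum $S_k$ involves neither the edge $v_0v_1$ nor any ray edge beyond $v_{k+1}$. It is affine in $w_{v_kv_{k+1}}$ with slope $S_{k-1}$. Fix the weights off the ray arbitrarily. Since each edge has two possible weights, we can choose $w_{v_1v_2},w_{v_2v_3},\dots$ successively so that every $S_k\ne0$.

Let $\mathbf L_+$ and $\mathbf L_-$ be the operators given by the two values of $w_{v_0v_1}$. Then $\mathbf L_+-\mathbf L_-=\kappa\mathbf b\mathbf b^\top$, where $\mathbf b=\mathbf e_{v_1}-\mathbf e_{v_0}$ and $\kappa\neq0$. The entry of $\mathbf L_\pm^j\mathbf b$ at $v_{k+1}$ is zero for $j<k$ and nonzero for $j=k$. Thus, for either sign, the vectors $\mathbf L_\pm^k\mathbf b$ are linearly independent. The spectral measures $\mu_\pm$ of $\mathbf b$ for $\mathbf L_\pm$ therefore have infinite support.

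*Step 2: $f$ is rational.* Let $\mathbf D=f(\mathbf L_+)-f(\mathbf L_-)$. Its entries lie in a finite set, so the nonzero ones are bounded away from zero. Also, $\mathbf D$ is a norm limit of operators $p(\mathbf L_+)-p(\mathbf L_-)$ with $p$ a polynomial, each of which has finitely many nonzero entries. Hence $\mathbf D$ has finitely many nonzero entries, and it has finite rank $N$.

For bounded Borel functions $\alpha,\beta$,

$$\langle\alpha(\mathbf L_+)\mathbf b,\ \mathbf D\,\beta(\mathbf L_-)\mathbf b\rangle=\kappa\iint\alpha(x)f[x,y]\beta(y)\,d\mu_+(x)\,d\mu_-(y). \tag{2}$$

For monomials $f$, this follows from $\mathbf L_+^j-\mathbf L_-^j=\kappa\sum_{i<j}\mathbf L_+^i\mathbf b\mathbf b^\top\mathbf L_-^{j-1-i}$. The general case follows by approximation in $C^1(\Lambda)$.

Fix distinct $y_0,\dots,y_N\in\operatorname{supp}\mu_-$, and take any $x_0,\dots,x_N\in\operatorname{supp}\mu_+$. Apply (2) to indicators of small neighborhoods of these points, each divided by its measure. The resulting square matrices have size $N+1$ and rank at most $N$. Shrinking the neighborhoods gives $\det(f[x_i,y_j])=0$.

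Consequently, the vectors $(f[x,y_j])_{j=0}^N$, for $x\in\operatorname{supp}\mu_+$, span a proper subspace. There are constants $c_j$, not all zero, with $\sum_jc_jf[x,y_j]=0$ on this infinite subset of $\Lambda$. By analyticity the identity holds throughout $\Lambda$, so

$$f(x)\sum_j\frac{c_j}{x-y_j}=\sum_j\frac{c_jf(y_j)}{x-y_j}.$$

The sum on the left is not identically zero. Thus $f=p/q$ for coprime polynomials, and $q$ has no zero in $\Lambda$.

*Step 3: $f$ has no poles.* Suppose $q(x)=(x-z)q_1(x)$ for some $z\in\mathbb C\setminus\Lambda$. Choose polynomials $\alpha,\beta$ with $\alpha p+\beta q=1$. Then

$$(x-z)^{-1}=q_1(x)\big(\alpha(x)f(x)+\beta(x)\big).$$

So there is an $\ell$ such that $\mathbf R_w=(\mathbf L_w-z\mathbf I)^{-1}$ has range less than $\ell$ for every $w\in W$. In particular, $(\mathbf R_w)_{uv}=0$ for $u=v_0$ and $v=v_\ell$.

Fix $w^0\in W$ and put $\mathbf R=\mathbf R_{w^0}$. Vary only the $\ell$ weights on the path $v_0,\dots,v_\ell$. Then $\mathbf L_w=\mathbf L_{w^0}+\mathbf B\mathbf T\mathbf B^\top$, where the columns of $\mathbf B$ are the incidence vectors of the path and $\mathbf T=\operatorname{diag}(t_1,\dots,t_\ell)$. Define

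$$F(t)=\det\begin{pmatrix}\mathbf I+\mathbf T\mathbf B^\top\mathbf R\mathbf B&\mathbf T\mathbf B^\top\mathbf R\mathbf e_v\\ \mathbf e_u^\top\mathbf R\mathbf B&\mathbf e_u^\top\mathbf R\mathbf e_v\end{pmatrix}.$$

At each of the $2^\ell$ allowed values of $t$, the operator $\mathbf L_w-z\mathbf I$ is invertible, and hence so is the upper left block. The Schur complement and Woodbury formulas give

$$F(t)=\det(\mathbf I+\mathbf T\mathbf B^\top\mathbf R\mathbf B)\,(\mathbf R_w)_{uv}=0.$$

Each $t_j$ occurs in only one row, so $F$ is affine in each variable. It therefore vanishes identically.

The coefficient of $t_1\cdots t_\ell$ in $F$ is $\det([\mathbf B,\mathbf e_u]^\top\mathbf R[\mathbf B,\mathbf e_v])$. The columns of each bracketed matrix form a basis of the vectors supported on the path. Thus the principal submatrix of $\mathbf R$ on the path is singular, and $\mathbf y^*\mathbf R\mathbf y=0$ for some $\mathbf y\ne\mathbf 0$. With $\mathbf x=\mathbf R\mathbf y$, this says $\mathbf x^*\mathbf L_{w^0}\mathbf x=\bar z\|\mathbf x\|^2$. Hence $z\in\Lambda$, a contradiction.

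So $f$ is a polynomial. If its degree is $k$, then (1) shows that $f(\mathbf L_+)_{v_{k+1}v_1}\ne0$. Therefore $k\le r$.

### Case (b)

Let $u=v_0$, $v=v_{r+1}$ and $F(w)=f(\mathbf L_w)_{uv}$. Let $\mathcal O$ be the set of bounded weight vectors for which the spectrum of $\mathbf L_w$ lies in the open interval where $f$ is analytic. This set is convex, is open in the supremum norm, and contains $0$. By Cauchy's integral formula, $F$ is real analytic along every line in $\mathcal O$.

Let $\overline W$ be the product of the closed convex hulls of the $W_e$. For $w\in\overline W$, the spectrum still lies in $\Lambda$, because the quadratic form at a finitely supported vector is affine in finitely many weights.

The function $F$ vanishes on $W$. Since each $W_e$ is infinite, the identity theorem lets us replace any finite number of the $W_e$ by their hulls, one at a time. By polynomial approximation of $f$, the function $F$ is continuous on $\overline W$ under coordinatewise convergence. So $F=0$ on $\overline W$. This set contains a ball in the supremum norm, and continuation along segments from its center gives $F=0$ on $\mathcal O$.

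Now give weight $t$ to the edges of the path $v_0,\dots,v_{r+1}$ and weight zero to all other edges. If $\mathbf L_0$ is the ordinary Laplacian of this path, then for small $t$,

$$0=\sum_k\frac{f^{(k)}(0)}{k!}\,t^k(\mathbf L_0^k)_{uv}.$$

Conjugating $\mathbf L_0$ by alternating signs gives a nonnegative tridiagonal matrix with positive entries on its three diagonals. Hence $(\mathbf L_0^k)_{uv}\ne0$ for all $k\ge r+1$. It follows that $f^{(k)}(0)=0$ for all $k>r$.

### The final assertion

Suppose that $f$ has degree $k\ge2$ and leading coefficient $c$. Let $\gamma(u,v)$ be the number of geodesics from $u$ to $v$. For a pair with $\operatorname{dist}(u,v)=k-1$, call an edge $uu'$ *outward* if $\operatorname{dist}(u',v)=k$, and define outward edges at $v$ symmetrically. Give all other edges weight $1$.

Expand $f(\mathbf L_w)_{uv}$ over walks of length at most $k$, where a step may stay at a node. No such walk reaches the far endpoint of an outward edge. An outward weight can therefore appear only through one stay at $u$ or $v$, combined with a geodesic. This gives

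$$f(\mathbf L_w)_{uv}=\text{const}+(-1)^{k-1}c\,\gamma(u,v)\sum_{e\text{ outward}}w_e.$$

The left side lies in $\{0,\pm1\}$ for all signs. So there are at most two outward edges, and if there are two, then $|c|\gamma(u,v)=1/2$. For each pair $(v_t,v_{t+k-1})$ with $t\ge1$, the two adjoining ray edges are outward, and thus they are the only ones.

The last edge of any geodesic from $v_1$ to $v_{k+1}$ is outward for the pair $(v_{k+1},v_{2k})$. It must therefore be $v_kv_{k+1}$, so $\gamma(v_1,v_{k+1})=\gamma(v_1,v_k)$. With all weights equal to $1$, we obtain

$$|f(\mathbf L_w)_{v_1v_{k+1}}|=|c|\,\gamma(v_1,v_k)=1/2,$$

a contradiction. Hence $f$ is affine. Its slope is positive and lies in $\{0,\pm1\}$, so it equals $1$. ∎

## Appendix B: Proof of Theorem 2

We first transfer Theorem 1 to finite graphs. The two lemmas below cover both cases of (A2).

A *$k$-pattern* is a connected rooted graph with degrees at most $d$, whose largest distance from the root is exactly $k$, together with a set $W_e$ for each edge. In case (a), $W_e$ is a two-element subset of $\mathcal W$. In case (b), it is a union of *cells* $[j/k,(j+1)/k]\subset[-1,1]$ of total length at least $\zeta/2$.

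A weighted graph is *$k$-rich* if there is a $k$-pattern with the following property: for every $w\in\prod_eW_e$, some ball of radius $k$ is a rooted copy of the pattern whose weights are within $1/k$ of $w$.

**Lemma 1.** *Under (A1) and (A2), the graph is $k$-rich with probability at least $1-C\exp(-\zeta^Cn/C)$, where $C=C(k,d,\mathcal W)$.*

*Proof.* In case (a), each weight has two values of probability at least $p=\zeta/|\mathcal W|$. Let $W_e$ consist of two such values. In case (b), let $W_e$ be the union of the cells of probability at least $p=1/(4k)$. This union has probability at least $1/2$, and hence length at least $\zeta/2$.

We may assume $n>(d+1)^k$, since smaller $n$ are covered by increasing $C$. By connectivity, every ball of radius $k$ then contains a node at distance exactly $k$ from its center. A greedy choice gives at least $n/(d+1)^{2k}$ disjoint balls. There are finitely many $k$-patterns, so at least $cn$ of these balls carry the same one, where $c=c(k,d,\mathcal W)>0$.

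This pattern has at most $M=d(d+1)^k$ edges. Any fixed choice of one value or cell from each $W_e$ occurs in each ball with probability at least $p^M$, independently between balls. It is missed with probability at most $\exp(-cp^Mn)$. A union bound over the finitely many choices completes the proof. ∎

Call a link $\phi$ *$\tau$-consistent* with $\boldsymbol\Sigma$ if $\phi(\boldsymbol\Sigma)$ is $\tau$-graph-like, the diagonal entries of $\omega_\phi(\boldsymbol\Sigma)$ are at most $\tau$, and $\omega_\phi(\mathbf 1^\top\boldsymbol\Sigma\mathbf 1/n)\le\tau$.

**Lemma 2.** *Along a sequence $k\to\infty$, let $\mathbf L_k$ be the net Laplacian of a $k$-rich graph with degrees at most $d$ and weights in $\mathcal W$. Suppose that $\mathbf L_k$ explains $\boldsymbol\Sigma_k$ through $\psi_k$, and that $\phi_k$ is $\tau_k$-consistent with $\boldsymbol\Sigma_k$, where $\tau_k\to0$. Suppose also that $\psi_k\to\psi$ and $\phi_k\to\phi$ in $\Psi_K$. Then $J_\phi\cap J_\psi$ has positive length, and on this interval $\phi=P\circ\psi$ for a polynomial $P$ of degree at most $r$. If $\mathcal W=\{\pm1\}$, then $P(x)=x+b$.*

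*Proof.* Label each pattern in breadth-first order and pass to a diagonal subsequence. Every fixed ball about the root is then eventually constant, which defines an infinite connected graph $H$. We may also assume that, for each edge, the sets $W_e^{(k)}$ converge to a compact set $W_e$ in Hausdorff distance.

In case (a), $W_e$ has two elements. In case (b), each neighborhood of $W_e$ eventually contains $W_e^{(k)}$, so $W_e$ has measure at least $\zeta/2$. It is therefore infinite and has diameter at least $\zeta/2$.

Fix $w\in\prod_eW_e$. By richness, we can choose copies of the patterns whose weights converge to $w$ on each edge. Let $u_k,v_k$ be the copies of nodes $u,v$ of $H$. If continuous functions $F_k$ converge uniformly to $F$ on $[-2d,2d]$, then

$$F_k(\mathbf L_k)_{u_kv_k}\longrightarrow F(\mathbf L_w)_{uv}. \tag{3}$$

For a fixed polynomial, this holds because the entry depends continuously on the weights in a fixed ball. The general case follows from Weierstrass's theorem.

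Let $g_k$ be the inverse of $\psi_k$ on $\psi_k(J_{\psi_k})$, extended continuously by constants, and define $g$ likewise from $\psi$. These functions are $K$-Lipschitz, $g_k\to g$ uniformly, and $\boldsymbol\Sigma_k=g_k(\mathbf L_k)$. We locate the spectrum as follows.

- Taking $F_k=\operatorname{dist}(\cdot,\psi_k(J_{\psi_k}))$ in (3) shows that the spectrum of $\mathbf L_w$ lies in $\psi(J_\psi)$.
- Taking $F_k=\omega_{\phi_k}\circ g_k$ shows that the positive semidefinite operator $\omega_\phi(g(\mathbf L_w))$ has zero diagonal. It is therefore zero, and $g$ maps the spectrum of $\mathbf L_w$ into $J_\phi$.
- Since $\mathbf L_k\mathbf 1=\mathbf 0$, we have $0\in\psi(J_\psi)$ and $\boldsymbol\Sigma_k\mathbf 1=g_k(0)\mathbf 1$. The last consistency condition gives $g(0)\in J_\phi$.

Thus $\Lambda=\psi(J_\phi\cap J_\psi)$ contains $0$ and the spectra of all the $\mathbf L_w$. It has positive length because some $\mathbf L_w$ is nonzero. On $\Lambda$, the function $f=\phi\circ g$ is strictly increasing. By the inverse function theorem, it agrees there with a function that is real analytic on a larger open interval.

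Finally, taking $F_k=\phi_k\circ g_k$ shows that $f(\mathbf L_w)$ is graph-like. Since $\phi\circ g$ is $K^3$-Lipschitz, the choice of $r$ bounds its entries at distance greater than $r$ by $\theta/2$. These entries must vanish. In case (a), the entries of graph-like matrices lie in a finite set. Theorem 1 now gives the conclusion. ∎

*Proof of Theorem 2.* By Lemma 1, it suffices to show that the conclusion holds for all $k$-rich graphs, for some $k=k(d,K)$. Suppose not. Then for every $k$ there are a $k$-rich $\mathbf L_k$ and a different $\mathbf L'_k$ that explain one covariance $\boldsymbol\Sigma_k$, through links $\psi_k$ and $\phi_k$.

The link $\phi_k$ is $0$-consistent with $\boldsymbol\Sigma_k$. Pass to a subsequence on which both links converge. Lemma 2 gives $\phi=\psi+b$ on $J_\phi\cap J_\psi$. The spectrum of $\boldsymbol\Sigma_k$ lies in $J_{\phi_k}\cap J_{\psi_k}$, so $\|\mathbf L'_k-\mathbf L_k-b\mathbf I\|\to0$. The off-diagonal entries are integers, and hence agree for large $k$. Since row sums are zero, $\mathbf L'_k=\mathbf L_k$, a contradiction. ∎

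## Appendix C: Proof of Theorem 3

**Lemma 3.** *For each continuous $u$ and $\tau>0$, there are $s$ and $\nu>0$, depending only on $u,\tau,d,K$, with the following property. If a net Laplacian with degrees at most $d$ and weights in $[-1,1]$ explains $\boldsymbol\Sigma$ through a link in $\Psi_K$, and $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le\nu$, then $\|\mathbf Y[u]-u(\boldsymbol\Sigma)\|_{\max}\le\tau$.*

*Proof.* Fix a node $i$ and $0<\eta\le1$, and put $\mathbf z_j=\boldsymbol\Sigma^j\mathbf e_i=g(\mathbf L)^j\mathbf e_i$. The function $g^j$ is $jK^j$-Lipschitz. By Jackson's theorem, for $j\le\ell$ it is within $\eta$ of a polynomial of degree $q=q(\ell,\eta,d,K)$ on $[-2d,2d]$. So $\mathbf z_j$ is within $\eta$ of a vector $\mathbf z'_j$ with at most $s=(d+1)^q$ nonzero entries.

Write $\mathbf y_j=\mathbf y_{i,j}$ and $\epsilon_j=\|\mathbf y_j-\mathbf z_j\|$. Let $U$ be the union of the supports of $\mathbf y_{j+1}$ and $\mathbf z'_{j+1}$. The vector $\mathbf y_{j+1}$ is a best $s$-sparse approximation of $(\widehat{\boldsymbol\Sigma}\mathbf y_j)_U$. Therefore

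$$\|\mathbf y_{j+1}-\mathbf z'_{j+1}\|\le2\|(\widehat{\boldsymbol\Sigma}\mathbf y_j-\mathbf z'_{j+1})_U\|.$$

Since $|U|\le2s$, we also have $\|((\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf y_j)_U\|\le2s\nu\|\mathbf y_j\|$. Combining these bounds gives

$$\epsilon_{j+1}\le3\eta+2K\epsilon_j+4s\nu(K^j+\epsilon_j),\qquad\epsilon_0=0.$$

Taking $\nu=\eta/(4s)$ yields $\epsilon_j\le C(\ell,K)\eta$ for $j\le\ell$. Choose $\eta$ so that $\sum_j|c_j|\epsilon_j\le\tau/2$. ∎

*Sampling error.* For unit vectors $\mathbf u,\mathbf v$ and $0<t\le1$, Bernstein's inequality for products of sub-Gaussian variables [18] gives

$$\mathbb P\big(|\mathbf u^\top(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf v|>t\big)\le2\exp(-cmt^2/K^4),$$

with $c>0$ absolute. Apply it, conditionally on the weights, to all pairs of coordinate vectors and to $\mathbf u=\mathbf v=\mathbf 1/\sqrt n$. The net is finite, so Lemma 3 shows the following when $m\ge C_1(\tau,d,K)\log n$. With probability at least $1-1/n$, every quantity tested in Step 2 is entrywise within $\tau$ of its population value. Call such a sample *accurate*.

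For an accurate sample, every survivor is $3\tau$-consistent with $\boldsymbol\Sigma$. Moreover, any net point within $\tau$ of the true link survives, because the true link is $0$-consistent.

*Selection.* We claim that, for some $k$, the algorithm succeeds whenever the graph is $k$-rich, $\tau\le1/k$, and the sample is accurate. Together with Lemma 1, this proves the theorem with $\tau_0=1/k$. In case (a), richness does not involve $\zeta$, so neither does $k$.

Suppose the claim is false, and take a failing instance for every $k$, with tolerance $\tau_k\le1/k$. Let $\psi_k$ be the true link and $\psi_k^\circ$ a net point within $\tau_k$ of it. Let $\chi_k$ be the selected link, and let $\phi_k$ be a survivor maximizing $\Delta(\cdot,\psi_k^\circ)$. Pass to a subsequence such that $\psi_k,\psi_k^\circ\to\psi$, $\chi_k\to\chi$ and $\phi_k\to\phi$.

By Lemma 2, $\phi$ is a polynomial of degree at most $r$ in $\psi$ on the nondegenerate interval $J_\phi\cap J_\psi$. Hence $\Delta(\phi_k,\psi_k^\circ)\to0$. The selection rule then gives

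$$\Delta(\psi_k^\circ,\chi_k)\le\max_{\phi'\in\mathcal S}\Delta(\phi',\chi_k)\le\Delta(\phi_k,\psi_k^\circ)\longrightarrow0. \tag{4}$$

Lemma 2 also shows that $J=J_\chi\cap J_\psi$ has positive length and that $\chi=P\circ\psi$ on $J$ for a polynomial $P$.

The polynomials attaining the left side of (4) have degree at most $r$. They are uniformly bounded on intervals converging to $\chi(J)$, which has positive length. A subsequence therefore converges to a polynomial $Q$ with $\psi=Q\circ\chi$ on $J$. Thus $Q\circ P$ is the identity, which forces $P(x)=ax+b$. Here $a=\chi'/\psi'\in[K^{-3},K^3]$.

*Recovery.* For large $k$ and $y\in J_{\psi_k}$, the point of $J_{\chi_k}$ nearest to $y$ lies in both intervals, and $\chi_k$ has the same value there as at $y$. Consequently,

$$|\chi_k(y)-a\psi_k(y)-b|\le o(1)+K^5\omega_{\chi_k}(y)\qquad\text{uniformly on }J_{\psi_k}.$$

If $|F|\le F_1$ on the spectrum of $\boldsymbol\Sigma$, the Cauchy–Schwarz inequality gives $\|F(\boldsymbol\Sigma)\|_{\max}\le\max_iF_1(\boldsymbol\Sigma)_{ii}$. Using consistency and accuracy, we obtain

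$$\|\mathbf Y[\chi_k]-a\mathbf L_k-b\mathbf I\|_{\max}\le o(1)+(3K^5+1)\tau_k\longrightarrow0.$$

For large $k$, the entries at non-edges are therefore below $\theta/2$ in absolute value. The entries at edges have the correct signs and absolute value at least $a\theta-o(1)>2\tau_k$. Since $\mathbf Y[\chi_k]$ is $2\tau_k$-graph-like, their absolute values are in fact at least $\theta-2\tau_k>\theta/2$. Step 4 thus returns the exact edges and signs, with weight error at most $\varepsilon$. This contradicts the choice of the instances. ∎

## Appendix D: Proof of Theorem 4

*(i)* We start from the signed graphs with two eigenvalues of McKee and Smyth [19]. For even $N\ge4$, take the nodes $\mathbb Z_N\times\{1,2\}$ and set

$$\mathbf p_i=\mathbf e_{i,1}+\mathbf e_{i,2},\qquad\mathbf q_i=\mathbf e_{i,1}-\mathbf e_{i,2},\qquad\mathbf X=\sum_i(\mathbf p_i\mathbf q_{i+1}^\top+\mathbf q_{i+1}\mathbf p_i^\top).$$

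Then $\mathbf X$ is the adjacency matrix of a connected $4$-regular signed graph. It satisfies $\mathbf X\mathbf p_i=2\mathbf q_{i+1}$ and $\mathbf X\mathbf q_{i+1}=2\mathbf p_i$, so $\mathbf X^2=4\mathbf I$. The vector $\mathbf s=\sum_{i\text{ even}}(\mathbf p_i+\mathbf q_{i+1})$ has entries $\pm1$ and satisfies $\mathbf X\mathbf s=2\mathbf s$. Hence $\mathbf X'=\operatorname{diag}(\mathbf s)\mathbf X\operatorname{diag}(\mathbf s)$ has row sums $2$.

Replace each node by two twins, which gives the adjacency matrix $\mathbf A=\mathbf X'\otimes\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and the net Laplacian $\mathbf L=4\mathbf I-\mathbf A$. The eigenvalues of $\mathbf L$ are $0$ and $8$ on vectors that agree on twins, and $4$ on vectors that are opposite on twins. Joining each pair of twins by a positive edge gives $\mathbf L'$, in which only the eigenvalue $4$ changes, to $6$. Therefore

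$$\mathbf L'=f(\mathbf L),\qquad f(x)=x+2\sin^2(\pi x/8).$$

This function is entire, and $f'\ge1-\pi/4>0$ on $\mathbb R$. Both graphs explain $\boldsymbol\Sigma=9\mathbf I-\mathbf L$, through the links $9-y$ and $f(9-y)$ on $[1,9]$.

*(ii)* Let $G_1$ be the complete bipartite graph $K_{2,12}$, with hubs $u,v$, and with a path attached to one of the other twelve nodes. Let $G_2$ be $G_1$ with the edge $uv$ added. Use the same signs on common edges. With probability $2^{-26}$, the $24$ bipartite edges and the attaching edge are positive and $uv$ is negative.

On this event, $\mathbf b=\mathbf e_u-\mathbf e_v$ is an eigenvector of $\mathbf L_1$ and $\mathbf L_2$, with eigenvalues $12$ and $10$ respectively. The two matrices agree on $\mathbf b^\perp$. Their largest eigenvalue there is at least $14$, as is seen by testing with the top eigenvector of $K_{2,12}$. All their other eigenvalues on $\mathbf b^\perp$ are at most $4$ by interlacing, because deleting the rows and columns of $u$ and $v$ leaves absolute row sums at most $4$.

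Fix a $C^\infty$ function $f$ with $f'>0$ and $f(12)=10$ that is the identity outside $(4,14)$. On the event above, $\mathbf L_2=f(\mathbf L_1)$. Use the links $27-y$ for $G_1$ and $f(27-y)$ for $G_2$, both on $[1,53]$. On this event, the signals have the same law while the edge sets differ. The two error probabilities therefore sum to at least $2^{-26}$.

*(iii)* Let $G_j$ be the path $1,\dots,n$ with the chord $\{j,j+2\}$ added, where $j$ is uniform on $\{1,\dots,n-2\}$. Reveal the signs of the path edges and the sign of the chord to the estimator, but not $j$. Let $\boldsymbol\Sigma_j=7\mathbf I-\mathbf L_j$, and let $\boldsymbol\Sigma_0$ correspond to the path alone.

These matrices have spectra in $[1,13]$, and $\boldsymbol\Sigma_j-\boldsymbol\Sigma_0$ has rank one. Thus $\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_j$ has a single eigenvalue $\lambda\ne1$, and $\lambda\in[1/13,13]$. The Kullback–Leibler divergence per signal is $(\lambda-1-\log\lambda)/2\le C_2$. Given the revealed signs, the mutual information between $j$ and the signals is at most $C_2m$. Fano's inequality gives the stated bound. ∎

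## References

[1] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, 2016.

[2] V. Kalofolias, "How to learn a graph from smooth signals," in *Proc. AISTATS*, 2016.

[3] G. Matz and T. Dittrich, "Learning signed graphs from data," in *Proc. IEEE ICASSP*, 2020.

[4] A. Karaaslanli, B. Banerjee, T. Maiti, and S. Aviyente, "Signed graph learning: Algorithms and theory," arXiv:2507.09717, 2025.

[5] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

[6] M. Navarro, Y. Wang, A. G. Marques, C. Uhler, and S. Segarra, "Joint inference of multiple graphs from matrix polynomials," *J. Mach. Learn. Res.*, 2022.

[7] S. Liu, L. Zhu, and A. M.-C. So, "LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees," arXiv:2305.01379, 2023.

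[8] Y. De Castro, T. Espinasse, and P. Rochet, "Reconstructing undirected graphs from eigenspaces," *J. Mach. Learn. Res.*, 2017.

[9] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from filtered signals: Graph system and diffusion kernel identification," *IEEE Trans. Signal Inf. Process. Netw.*, 2019.

[10] P. Zwiernik, "Entropic covariance models," arXiv:2306.03590, 2023.

[11] M. Fanizza, C. Rouzé, and D. Stilck França, "Efficient Hamiltonian, structure and trace distance learning of Gaussian states," arXiv:2411.03163, 2024.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[13] M. Sh. Birman and M. Solomyak, "Double operator integrals in a Hilbert space," *Integral Equations Operator Theory*, 2003.

[14] A. C. Antoulas and B. D. O. Anderson, "On the scalar rational interpolation problem," *IMA J. Math. Control Inf.*, 1986.

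[15] I. Benjamini and O. Schramm, "Recurrence of distributional limits of finite planar graphs," *Electron. J. Probab.*, 2001.

[16] M. Benzi and G. H. Golub, "Bounds for the entries of matrix functions with applications to preconditioning," *BIT*, 1999.

[17] X.-T. Yuan and T. Zhang, "Truncated power method for sparse eigenvalue problems," *J. Mach. Learn. Res.*, 2013.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. McKee and C. Smyth, "Integer symmetric matrices having all their eigenvalues in the interval $[-2,2]$," *J. Algebra*, 2007.
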